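# On the Existence of Nash Equilibria in Large Parallel Interference Channels: A Sharp Threshold for Channel Selection at Load 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel selection game on a parallel interference channel with $K$ transmitter-receiver pairs and $S$ channels. Each transmitter puts its full power on one channel and maximizes its own spectral efficiency, treating interference as noise. We assume i.i.d. Rayleigh fading on all links and an arbitrary fixed SNR, and let $S\to\infty$. Pure Nash equilibria (NE) then disappear and reappear as users are added. If $K\sim xS^{2/3}\ln S$, the probability that a pure NE exists tends to $\exp(-x^3/(3\,\mathrm{SNR}^3))$. Beyond this scale it tends to zero, up to any fixed load $K/S$ below $1/e$. It tends to one when $K=\lfloor\beta S\rfloor$ for any fixed $\beta>1/e$, including networks with many more users than channels. In particular, adding spectrum can destroy all pure equilibria.

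**Keywords:** Interference Channel, Channel Selection, Nash Equilibrium, Random Games, Phase Transition.

## I. Introduction

This article asks whether selfish links that each select one of many fading channels have a stable allocation. Rose, Perlaza and Debbah [1] compared this channel selection (CS) game with the power allocation game, in which transmitters may split their power. For two links and two channels they proved that the CS game always has a pure NE. Their simulations under Rayleigh fading also showed a higher average sum rate at its equilibria. The power allocation game has a pure NE at every network size [2]. To carry the comparison to large networks, one must first know when the CS game has one.

Earlier work answers this question in other models. In the parallel multiple access channel, CS is a potential game [3], so a pure NE always exists. In the interference channel, cyclic interference among three users can keep best responses from settling [4]. The closest work is by Bistritz and Leshem [5], who study random games with $K=S$. They show that the rate-maximizing game has many poor equilibria when interference is strong enough, and they design a modified utility whose equilibria are asymptotically optimal. In [6] they obtain approximate equilibria in geometric random networks. To our knowledge, the existence of exact equilibria in large instances of the model of [1] was open.

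In some sparse random network games, one small configuration rules out a pure NE [7]. Cycles of three users are the natural candidates here. However, every user can reach every channel, so such a cycle can be broken by a fourth user that the rest of the network has pushed onto its channel. We show that the load decides whether this is possible.

For i.i.d. Rayleigh fading, fixed SNR and $S\to\infty$, we prove the following.

$(i)$ Pure NE disappear at the scale $K\asymp S^{2/3}\ln S$, with an explicit limit law (Theorem 2).

$(ii)$ From there up to any fixed load below $1/e$, there is no pure NE with probability tending to one (Theorem 3).

$(iii)$ For $K=\lfloor\beta S\rfloor$ with fixed $\beta>1/e$, there is a pure NE with probability tending to one. It can be chosen so that every user has SINR at least $(1-o(1))\,\mathrm{SNR}\ln S$, which is what a typical user would get with the network to itself (Theorems 6 and 10).

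For example, a large population of $K$ users almost certainly has a pure NE on $2K$ channels, and almost certainly has none on $3K$ channels.

The constant $1/e$ is also the threshold for envy-free house assignments, found by Manurangsi and Suksompong [8]. There, existence holds on the opposite side of the threshold. Our proof of $(ii)$ borrows the procedure of discarding contested items from [8], [9]. For loads of at least two, we use the hypergraph matching threshold of [10] in the form given by [11].

Sec. II and Sec. III give the model and the game. Sec. IV, V and VI treat loads below $1/e$, between $1/e$ and $1$, and at least $1$. Sec. VII concludes.

## II. System Model

There are $K$ transmitter-receiver pairs, called users, and $S$ orthogonal channels. The power gain from transmitter $j$ to receiver $k$ on channel $s$ is $g_{kj}^s$. As in [1], all fading coefficients are standard complex Gaussian variables, and we take them independent. The gains are therefore i.i.d. exponential with mean one. We call $g_{kk}^s$ a direct gain and $g_{kj}^s$, $j\ne k$, a cross gain.

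Transmit powers equal one, and the noise power is $\sigma=1/\mathrm{SNR}>0$. If user $k$ transmits on channel $s$ together with the users in a set $B$, its SINR is
$$\Gamma_k(s,B)=\frac{g_{kk}^s}{\sigma+\sum_{j\in B\setminus\{k\}}g_{kj}^s}.$$

Throughout, $\sigma$ is fixed, $S\to\infty$ and $\ell=\ln S$. The abbreviation w.h.p. means with probability tending to one. Ties have probability zero and are ignored, as is immaterial rounding.

## III. Normal-Form Game Formulation

The players are the users, and the actions are the channels. An action profile partitions the users into sets $B_1,\dots,B_S$, some possibly empty. The utility of $k\in B_s$ is $\log_2(1+\Gamma_k(s,B_s))$.

**Definition 1 (Pure Nash Equilibrium).** *A profile is an NE if $\Gamma_k(s,B_s)\ge\Gamma_k(s',B_{s'})$ for all channels $s,s'$ and all $k\in B_s$.*

We write $\Pi(K,S)$ for the probability that an NE exists.

The *list* of a user orders the channels by decreasing direct gain. The lists are independent uniform permutations. They are independent of the ordered values of the direct gains and of the cross gains.

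## IV. The Channel Selection Game Below Load 1/e

**Theorem 2 (Disappearance of the NE).** *If $K/(S^{2/3}\ln S)\to x\in[0,\infty)$, then*
$$\Pi(K,S)\to\exp(-\sigma^3x^3/3).$$

**Theorem 3 (Non-Existence of the NE).** *If $K/(S^{2/3}\ln S)\to\infty$ and $K\le\beta S$ for a fixed $\beta<1/e$, then $\Pi(K,S)\to0$.*

Both proofs rest on the same obstruction.

### A. Triples Without an Equilibrium

A *triple* is a set of three users with the same first choice $s$. In its *local game*, each member chooses between $s$ and its second choice, and the second choice is treated as free of interference.

**Lemma 4.** *Given the lists, a local game has no NE with probability $(2+o(1))(\sigma/\ell)^3$. These events are independent for disjoint triples.*

*Proof.* Let $X_k>X_k'$ be the two largest direct gains of $k$. User $k$ prefers $s$ exactly when its interference there is below $h_k=\sigma(X_k/X_k'-1)$. Say that $k$ *tolerates* $j$ if $g_{kj}^s<h_k$.

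The gap $X_k-X_k'$ is a unit exponential independent of $X_k'$. Also, $X_k'/\ell\to1$ in probability, and $\Pr(X_k'<\ell/2)=o(1/S)$. So $k$ tolerates a given member with probability $\mathbb E[\sigma/(\sigma+X_k')]\sim\sigma/\ell$, and both other members with probability $O(\ell^{-2})$. These events are independent for different $k$.

If nobody tolerates $j$, then placing $j$ alone on $s$ is an NE. Four or more tolerances occur with probability $O(\ell^{-4})$. It remains to consider the case in which each member is tolerated exactly once.

If two members tolerate each other, the third tolerates nobody, and placing the two on $s$ is an NE. Otherwise the tolerances form one of the two directed 3-cycles. Each member then wants $s$ exactly when the member it does not tolerate is absent. These three conditions cannot hold together on an odd cycle. ∎

Consider the following *collision procedure*. Every user visits its first choice. While the current channel of some user has been visited by another user, that user moves on to its next choice.

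Suppose the procedure stops before any list is exhausted. Each user $k$ then ends on a channel $c_k$ that only it has visited. Call a triple *isolated* if no other user visits its first choice, its members end on their second choices, and nobody visits their third choices.

**Lemma 5.** *If the procedure stops in this way and the CS game has an NE, then the local game of every isolated triple has an NE.*

*Proof.* Fix an NE. Let $A$ be the set of users $k$ whose channel comes after $c_k$ in their list. For $k\in A$, the channel $c_k$ must be occupied, or $k$ would move there. Its occupants never visited it, so they belong to $A$. The $|A|$ channels $c_k$, $k\in A$, therefore contain all the users of $A$. In particular, every occupied channel was visited.

The third choice of a member of an isolated triple is thus empty. So the member uses its first or second choice and is not in $A$. Any other user occupies a channel that it visited, or a channel $c_k$ with $k\in A$. It therefore avoids the first and second choices of the triple, and the NE restricts to an NE of the local game. ∎

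### B. Proof of Theorem 2

Join each user to its first three choices. The expected number of connected configurations of four users is $O(K^4/S^3)=o(1)$. The expected number of cycles through two or three users is $O(K^2/S^2)=o(1)$.

So w.h.p. every component is a tree with at most three users. Each user then has a neighbouring channel that is adjacent to nobody else. The collision procedure stays within this graph, and every triple is isolated.

A component that is not a triple has an equilibrium. This is clear if its first choices are distinct. Otherwise exactly two users, 1 and 2, share a first choice $s$. Label them so that the third user, if present, shares no channel with user 2 except possibly $s$.

Put the users other than 1 on their first choices, and let user 1 play a best response. If it joins another user, let that user play a best response too. Since the component is a tree, that user's second choice is adjacent to nobody else, so it either stays or moves there. Such a move only helps user 1. Any remaining user is alone on its first choice, so this is an equilibrium.

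No user gains by leaving its component, because one of its first three choices is free of other users. With Lemma 5, this shows that w.h.p. an NE exists exactly when all local games have one.

The number of triples, divided by $\ell^3$, tends to $x^3/6$ in probability. This follows from Chebyshev's inequality if $x>0$ and from Markov's if $x=0$. Lemma 4 now gives the limit. ∎

### C. Proof of Theorem 3

Generate the visits from a sequence of independent uniform draws of channels. A user that draws a channel it has already left draws again. Such a channel was already drawn at least twice. So the number of channels drawn exactly once equals the number of placed users that need not move.

This number grows by at most one per draw, and the procedure stops when it reaches $K$. After $S$ draws it is w.h.p. $(1/e+o(1))S>K$. Hence w.h.p. the procedure uses at most $S$ draws and leaves at least $S/3$ channels unvisited.

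Let the first $K$ draws be the first choices. By Chebyshev's inequality, w.h.p. $M=\Omega(K^3/S^2)$ channels occur exactly three times among them. Assign the next $3M$ draws to the members of these triples.

Call such a triple good if its first choice and its three new draws are four distinct channels that occur in no other draw up to time $S$. Given the first $K$ draws, this has probability at least $(1-\beta)^3e^{-4}-o(1)$. For two triples, the joint probability is $1+o(1)$ times the product. So w.h.p. $\Omega(M)$ triples are good.

Given all the draws, the third choices of the members of good triples are independent and uniform on their remaining channels. So w.h.p. there are $\Omega(M)$ disjoint isolated triples. Since $M/\ell^3\to\infty$, Lemma 4 shows that w.h.p. one of their local games has no NE. Lemma 5 completes the proof. ∎

## V. The Channel Selection Game Between Loads 1/e and 1

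**Theorem 6 (Existence of the NE, Spare Channels).** *Let $K=\lfloor\beta S\rfloor$ with $\beta\in(1/e,1)$ fixed. W.h.p. there is an NE in which every user is alone on its channel and has SINR at least $(1-o(1))\ell/\sigma$.*

We first give a sufficient condition for an NE. We then show that almost every channel can be filled by rearranging boundedly many users. Finally, we use these rearrangements to repair all obstructions.

### A. A Sufficient Condition

Define the *cost* of a pair $(k,s)$ by $y_{ks}=-S\ln(1-e^{-g_{kk}^s})$. The costs are i.i.d. exponential with mean $S$, and a lower cost means a larger direct gain.

Let $\theta\sim\ell$ be the gain that corresponds to cost $\ell^3$. As a function of the cost $y$, the gain has derivative at most $1/y$ in absolute value. Hence
$$\tau_{ks}:=\sigma\Big(\frac{g_{kk}^s}{\theta}-1\Big)^+\le\frac{2\sigma}{\ell}\ln^+\frac{\ell^3}{y_{ks}}.\tag{1}$$

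Say that $j$ *blocks* $k$ on $s$ if $g_{kj}^s>\tau_{ks}$. In that case $\Gamma_k(s,\{j\})<\theta/\sigma$.

A matching $P$ of some users to channels is *closed* if, whenever $(k,s)\in P$ and $y_{kc}<y_{ks}$, the channel $c$ is also matched in $P$.

**Lemma 7.** *Let $E$ be a set of pairs of cost at most $\ell^3$ that consists of an initial segment of each list. Let $H\subseteq E$ be a matching of all users, and let $P\subseteq E$ be a closed matching. Suppose that each channel $s$ is at least one of the following:*

- ***safe:** any two of its $E$-neighbours block each other on $s$;*
- ***guarded:** for some $(j,s)\in P\cap H$, user $j$ blocks all other $E$-neighbours of $s$.*

*Then some matching contained in $E$ is an NE.*

*Proof.* Start from $H$ and repeat the following rule. If a channel matched in $P$ is empty, move its $P$-partner there. If there is no such channel and some user has an empty channel cheaper than its own, move it there.

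Since $P$ is closed, a user on its $P$-channel never moves again. So there are finitely many moves of the first kind. Moves of the second kind lower the total cost, so the process ends.

At the end, each user is alone and has SINR at least $\theta/\sigma$. Each of its cheaper channels is occupied, and the occupant blocks it, since the channel is safe or still holds its guard. More expensive channels offer no improvement. ∎

### B. Small Closed Matchings

**Lemma 8.** *Let $U$ be a fixed set of $(\beta'+o(1))S$ users, where $\beta'>1/e$, and let $\eta>0$. There are constants $L,D\ge1$ such that w.h.p. all but $\eta S$ channels $s$ are matched in a closed matching $M_s$ with these properties. It has at most $D$ pairs, all with users in $U$ and cost at most $L$. Each user occurs in at most $D$ of the $M_s$. The $M_s$ are determined by the costs of users in $U$ that are at most $L$.*

*Proof.* Consider the graph of pairs with a user in $U$ and cost at most $L$. A ball of fixed radius around a channel converges in law to a Poisson tree. The costs of the edges from a vertex to its children form a Poisson process on $[0,L]$, of rate $\beta'$ for a channel and rate $1$ for a user.

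Declare that no channel is $0$-supported. A channel is $(r+1)$-supported if it has a child $u$ such that every child that $u$ prefers to this channel is $r$-supported. Recursively matching channels to these children gives a closed matching.

The probability $x_r$ that the root is not $r$-supported satisfies
$$x_0=1,\qquad x_{r+1}=\exp\Big(-\beta'\int_0^Le^{-yx_r}\,dy\Big).$$
For $L=\infty$ the map is $x\mapsto e^{-\beta'/x}$. It lies strictly below the identity on $(0,1]$, because $x\ln(1/x)\le1/e<\beta'$. Its iterates therefore tend to zero. By continuity, we can fix $r$ and then a finite $L$ with $x_r<\eta/3$.

Choose $\Delta\ge2$ so that the ball of radius $2r$ contains a vertex of degree above $\Delta$ with probability below $\eta/3$. Keep the $r$-supported channels whose ball is a tree without such a vertex. Balls around two different channels are asymptotically independent, so Chebyshev's inequality shows that w.h.p. at most $\eta S$ channels are lost. Both size bounds hold with $D=\Delta^{2r+1}$. ∎

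### C. The Construction

Fix $\delta\in(0,0.1)$ with $\beta-\delta>1/e$. Let $U$ consist of all users except the first $\delta S$. Put
$$\kappa=\delta e^{-33\sigma}/16,\qquad\eta=\kappa/8.$$
Take $L,D$ from Lemma 8, and put
$$\varphi=(1-\beta)e^{-L}/4,\qquad\xi=\min\{\varphi,\eta/D^2\}.$$

We reveal the costs gradually. Each user has a *level*, initially zero. Raising the level *exposes* the user's pairs in order of cost, up to that level. Let $E$ be the set of exposed pairs. A channel with no exposed pair is *fresh*.

About an unexposed cost we will know only a lower bound. Given the past, the excesses over these bounds are therefore independent exponentials of mean $S$. As long as a channel is safe, we inspect only the cross gains between users exposed on it.

**Initial phase.** Users $1,\dots,K$ in turn raise their levels until they meet a channel that no earlier user has taken. Each takes that channel as its *home*. The homes form the matching $H$. Then the users in $U$ raise their levels to at least $L$, and the others to at least $1$. This determines the matchings $M_s$.

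Let $Q$ be the set of users $j\notin U$ that have level $1$ and exactly one exposed channel, denoted $c_j$. These channels are homes, so they are distinct.

Given the costs of the earlier users, a user outside $U$ belongs to $Q$ with probability at least $(1-\delta)/e-o(1)$. So w.h.p. $|Q|\ge\delta S/4$. The $S-K$ channels that are not homes remain fresh independently, each with probability at least $e^{-L}$. So w.h.p. at least $2\varphi S$ channels are fresh. We abort if either estimate, or the conclusion of Lemma 8, fails.

**Repair phase.** Start with $P=\emptyset$. A channel $c$ is *ready* if $M_c$ exists and none of its users has ever been in $P$. A *request* for $c$ is handled as follows.

- If $c$ is matched in $P$, do nothing.
- Otherwise, if $c$ is ready, add to $P$ the pairs of $M_c$ whose channels are not yet matched in $P$.
- Otherwise, mark $c$ as *pending* until it becomes matched in $P$.

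While some channel $s$ is pending, or is neither safe nor guarded, *repair* it:

1. Call $j\in Q$ eligible if none of its pairs has been exposed during the repair phase, $c_j\ne s$, and $c_j$ is ready. If $s$ is unsafe, require also that $j$ blocks every user exposed on $s$. Reveal the eligible user $j$ of least cost on $s$, and its cost $y=y_{js}$.
2. Expose $(j,s)$ and put it in $P$, replacing any pair of $P$ at $s$.
3. Request $c_j$. Raise the level of $j$ to $y$, requesting each channel as it is exposed.
4. If $s$ was unsafe in item 1, make $s$ the home of $j$. If $s$ was the home of another user, that user raises its level until it meets a fresh channel, which becomes its home.

We also abort as soon as one of the following happens:

- (A1) the number $X$ of pairs exposed in the repair phase reaches $\xi S$;
- (A2) a level or a chosen cost $y$ exceeds $\ell^3$;
- (A3) a repair finds fewer than $\kappa S$ eligible users.

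Every repair exposes a pair, so the construction ends. Both $H$ and $P$ remain matchings, and the set of channels matched in $P$ never shrinks.

Suppose there is no abort. Then all requested channels are matched in $P$ at the end, so $P$ is closed. Every channel is safe or guarded, and Lemma 7 applies. Theorem 6 therefore follows from the next lemma.

### D. Analysis of the Construction

**Lemma 9.** *W.h.p. the construction does not abort.*

*Proof.* All quantities refer to the construction stopped at an abort. Until then, at least $\varphi S$ channels are fresh. There are at most $X$ requests, and each makes at most $D^2$ channels unready. So at most $2\eta S$ channels are unready.

*Step 1: few users are exposed on each channel.* Let $n_s$ count the pairs at $s$ that are exposed by raising a level. In the initial phase, each raise exposes $s$ with conditional probability at most $1/(S-K)$ or $L/S$.

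A repair adds lower bounds beyond the levels only at the repaired channel. So when a level rises, every fresh channel is exposed at rate $1/S$, and no channel at a higher rate. Each of the at most $\xi S$ such exposures in the repair phase therefore hits $s$ with conditional probability at most $1/(\varphi S)$. Hence, for a constant $C$,
$$\Pr(n_s\ge r)\le C^r/r!.\tag{2}$$
In particular, w.h.p. $n_s\le2\ell/\ln\ell$ for all $s$.

Channel $s$ is repaired at most once while safe, at most once on becoming unsafe, and at most once for each later exposure by raising. So it has at most $n_s+2$ repairs and $2n_s+2$ exposed users.

Since $\mathbb E\max\{1,y_{ks}^{-1/2}\}\le1+1/S$, Markov's inequality gives $\sum_k\ln^+(1/y_{ks})\le4\ell$ for all $s$, w.h.p. Together with (1), this shows that w.h.p., at all times and for all $s$,
$$\sum_{k\text{ exposed on }s}\tau_{ks}\le\frac{2\sigma}{\ell}\big(3(2n_s+2)\ln\ell+4\ell\big)\le33\sigma.\tag{3}$$

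*Step 2: (A3) is unlikely.* Condition on all direct gains, which determine $Q$. Fix $s$ and a set $A$ of at most $\ell$ users with $\sum_{k\in A}\tau_{ks}\le33\sigma$. Each $j\in Q\setminus A$ blocks all of $A$ independently, with probability at least $e^{-33\sigma}$.

By Chernoff's bound there are at least $2\kappa S$ such users, except with probability $e^{-\Omega(S)}$. There are only $e^{O(\ell^2)}$ choices of $(s,A)$, so w.h.p. this holds for all of them. By (3), it then holds for every set that arises in a repair. The other eligibility conditions exclude at most $\xi S+2\eta S+1\le\kappa S$ users.

*Step 3: unsafe channels are rare.* If $y_{ks}\ge1/\ell$, then $\tau_{ks}\le\varepsilon:=8\sigma(\ln\ell)/\ell$. Until $s$ becomes unsafe, at most $n_s+1$ users are exposed on it, and every new blocking test uses a cross gain not inspected before. So for every $r$,
$$\Pr(s\text{ ever becomes unsafe})\le1/\ell+\Pr(n_s>r)+(r+1)^2\varepsilon.\tag{4}$$
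The first term bounds the probability that some cost at $s$ is below $1/\ell$. With $r=\ln\ell$, the right side is $o(1)$ uniformly in $s$.

*Step 4: (A1) is unlikely.* Give a repair with chosen cost $y$ the weight $1+y$. Let $W_s$ be the total weight of the repairs of $s$, and let $W=\sum_sW_s$.

Let $b_0=1$, and let $b_i$ be the largest cost chosen in the first $i$ repairs of $s$. At its $i$-th repair, at least $\kappa S$ users are eligible, and their lower bounds on $s$ are at most $b_{i-1}$. Thus $b_i\le b_{i-1}+Z_{s,i}$, where $Z_{s,i}$ can be taken exponential with mean $1/\kappa$, independently of the past. It follows that
$$W_s\le(n_s+2)\Big(2+\sum_{i\le n_s+2}Z_{s,i}\Big).$$
Splitting according to the value of $n_s$ and using (2) and Cauchy-Schwarz, we get $\mathbb EW_s^2=O(1)$. By (4) and Cauchy-Schwarz again, the channels that ever become unsafe contribute $o(S)$ to $\mathbb EW$.

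A repair of a safe channel is the first repair of a pending channel. Its conditional mean weight is at most $2+1/\kappa\le2/\kappa$. In turn, a repair with chosen cost $y$ makes on average at most $2\eta y$ channels pending. Indeed, $c_j$ is ready, and unready channels are exposed at total rate at most $2\eta$. Therefore
$$\mathbb EW\le o(S)+\frac2\kappa\cdot2\eta\,\mathbb EW=o(S)+\tfrac12\mathbb EW,$$
and $\mathbb EW=o(S)$.

Items 2 and 3 of a repair expose on average at most $1+y$ pairs, and item 4 at most $1/\varphi$. So $\mathbb EX=o(S)$, and (A1) has probability $o(1)$.

*Step 5: (A2) is unlikely.* A search for a home raises a level by an amount dominated by an exponential of mean $1/\varphi$. There are $O(S)$ searches and repairs. So w.h.p. all these amounts, and all the $Z_{s,i}$ that are used, are $O(\ell)$. By Step 1, all chosen costs are then $O(\ell^2)$.

Suppose that a user takes a fresh home during the repair phase. It is never eligible afterwards, so it searches again only if that home becomes unsafe. All costs at that channel exceed $1$. The arguments for (2) and (4), applied conditionally on the past, show that it becomes unsafe with probability $o(1)\le e^{-2}$.

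A union bound now shows that w.h.p. no user makes more than $\ell+2$ searches. All levels are then $O(\ell^2)$. ∎

## VI. The Channel Selection Game at Load at Least 1

**Theorem 10 (Existence of the NE, No Spare Channels).** *Let $K=\lfloor\beta S\rfloor$ with $\beta\ge1$ fixed, and let $m=\lfloor\beta\rfloor$. W.h.p. there is an NE in which every channel carries $m$ or $m+1$ users and every SINR is at least $(1-o(1))\ell/\sigma$.*

Say that $k$ *$t$-accepts* a set $B$ on $s$ if $\Gamma_k(s,B)\ge t$. For $k\notin B$ this has probability
$$e^{-\sigma t}(1+t)^{-|B|}.\tag{5}$$
A profile is an NE if there are thresholds $t_k$ such that each user $k$ $t_k$-accepts $B_s$ on $s$ exactly when $k\in B_s$.

Put $\gamma=m+1-\beta\in(0,1]$. For a large constant $\lambda$, define $t\sim\ell/\sigma$ by
$$Ke^{-\sigma t}(1+t)^{-m}=\lambda.$$
Let $t'=t-d$, where $d\ge0$ is a constant. Every threshold will be $t$ or $t'$. We first fill the channels that carry $m+1$ users, and then the others.

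### A. Channels with m+1 Users

On a given channel, call $k$ a *candidate* if its *excess* $e_k=g_{kk}^s-\sigma t$ is nonnegative. This has probability $\lambda(1+t)^m/K$, and the excesses of the candidates are i.i.d. unit exponentials.

Call two candidates *compatible* if both have excess in $[1,2]$ and both cross gains between them are at most $1/(mt)$. A clique of at most $m+1$ compatible users is $t$-accepted by all its members. Given the direct gains, compatibility among $n$ users with excess in $[1,2]$ is a random graph $G(n,p)$ with $p\sim(mt)^{-2}$.

We use the following bound [12, Theorem 3.9]. For a fixed graph $F$ there is $c_F>0$ such that, for large $n$,
$$\Pr(G(n,p)\text{ has no copy of }F)\le e^{-c_F\Phi},\qquad\Phi=\min_{F'}n^{v(F')}p^{e(F')}.\tag{6}$$
The minimum is over the subgraphs $F'$ of $F$ with at least one edge.

**Lemma 11.** *Fix a set $V_0$ of users and a set $T_0$ of channels, each of size at most $\gamma S/4$. If $\lambda$ is large enough in terms of $\beta$, the following holds w.h.p. for every fixed $d$. One can place disjoint $(m+1)$-sets of users outside $V_0$ on $K-mS$ distinct channels outside $T_0$, so that each set is $t$-accepted by its members and $t'$-accepted by nobody else.*

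*Proof.* Examine the channels outside $T_0$ one at a time. On each, place a suitable set of unused users if there is one. Stop after $K-mS$ successes.

At least $\gamma S/2$ unused users outside $V_0$ always remain. On the next channel, with probability $1-o(1)$, at least $\gamma\lambda t^m/(10\beta)$ of them have excess in $[1,2]$. For the $(m+1)$-clique, $\Phi$ is then at least a constant times $\lambda^{m+1}$. By (6), a clique exists with probability at least $1-\gamma/8$ if $\lambda$ is large.

The expected number of $(m+1)$-cliques on the channel is $O(1)$. By (5), each is $t'$-accepted by an outsider with probability $O(1/t)$. So each channel succeeds with conditional probability at least $1-\gamma/4$. This suffices, since $(1-\gamma/4)^2>1-\gamma\ge(K-mS)/S$. ∎

There remain a set $T\supseteq T_0$ of $N=(m+1)S-K\ge\gamma S$ channels and a set $V\supseteq V_0$ of $mN$ users.

### B. The Remaining Channels When m ≥ 2

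Take $V_0=T_0=\emptyset$ and $d=0$. An $m$-set is *stable* on $s$ if the users that $t$-accept it are exactly its members. We must partition $V$ into stable sets, one for each channel of $T$. A *bowtie* is a pair of stable sets with exactly one common user.

**Lemma 12.** *Fix a channel and a set of at least $\gamma S$ users. With probability $1-o(1/S)$, the set contains $\ell^{5/4}$ disjoint bowties on that channel.*

*Proof.* Put $\epsilon=1/(4m)$, $n=t^{m-\epsilon}$ and $\mu=t^{m-(2m-1)\epsilon}\ge t^{3/2}$.

With probability $1-o(1/S)$ there are $O(t^m)$ candidates, the given set contains a set $W$ of $n$ users with excess in $[1,2]$, and
$$\sum_{k\text{ candidate}}e_k^m\le Ct^m.\tag{7}$$
The first two claims follow from Chernoff's bound, since $m\ge2$. For (7), write $e_k=|z_k|^2$ with standard complex Gaussian $z_k$. The norm $\|z\|_{2m}$ is 1-Lipschitz and has mean $O(\sqrt t)$. By Gaussian concentration, it exceeds its mean by $\sqrt{2\ell}$ with probability at most $S^{-2}$. Condition on direct gains with these three properties.

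Let $F$ consist of two $m$-cliques with one common vertex. For $1\le v\le m$, the quantity $n^vp^{\binom v2}$ has order $t^{f(v)}$, where $f(v)=v(m+1-\epsilon-v)$. By concavity, $f(v)\ge f(m)=m-m\epsilon$. So $\Phi$ has order $t^{2f(m)-f(1)}=\mu$, as does the expected number of copies of $F$ in $W$.

Let $r=\mu/\ln^2t$. There are $e^{o(\mu)}$ ways to delete at most $2mr=o(n)$ users from $W$. By (6), except with probability $e^{-\Omega(\mu)}$, a copy of $F$ survives each deletion. Hence $W$ contains $r$ disjoint copies.

Call a copy *spoiled* if one of its cliques is $t$-accepted by a user of $W$ outside that clique. For a user outside the copy this has probability $O(t^{-m})$. For a user in the other clique it has probability $O(t^{-(m-1)})$. So the expected number of spoiled copies is $\nu=O(\mu t^{-\epsilon})$.

Whether a set of users forms a spoiled copy depends only on the cross gains from its own transmitters. These events are thus independent for disjoint sets. As in the Erdős-Tetali disjointness bound [13], the probability of $r/2$ disjoint spoiled copies is at most $\nu^{r/2}/(r/2)!=o(1/S)$.

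Choose $r/2$ disjoint unspoiled copies, using only the gains within $W$. A sum of $m$ independent unit exponentials exceeds $x$ with probability at least $\max\{1-x^m/m!,e^{-x}\}\ge e^{-x^m}$. By (7) and Harris's inequality, with probability at least $e^{-2C}$ no user outside $W$ $t$-accepts either clique of a given copy. These events are independent for the chosen copies, and Chernoff's bound finishes the proof. ∎

On the event $s\in T$, the set $V$ is the one obtained by running the procedure of Lemma 11 with $s$ skipped. That set is independent of the gains on $s$. By Lemma 12 and a union bound, w.h.p. every $s\in T$ has $\ell^{5/4}$ disjoint bowties in $V$.

Condition on the successes, failures and chosen sets of that procedure. Let $\mathcal F_s$ be the family of subsets of $V$ that are stable on $s\in T$. These families are independent. Each has a law invariant under permutations of $V$, because all users of $V$ were unused whenever a channel failed.

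We now apply the theorem of Frankston, Kahn, Narayanan and Park [11, Theorem 1.6], in its binomial form:

> There is an absolute constant $C_1$ with the following property. Suppose that a uniformly random member of a family of $N$-subsets of a finite set contains any $i$ given elements with probability at most $q^i$, for all $i$. Keep each element of the set independently with probability $C_1q\ln N$. Then the kept elements contain a member of the family with probability $1-o(1)$ as $N\to\infty$.

Take the set $T\times\binom Vm$, and the family of all partitions of $V$ into $m$-sets indexed by $T$. Any $i$ elements lie in a uniform partition with probability at most
$$\frac{(m!)^i\,(mN-mi)!}{(mN)!}\le q^i,\qquad q=e^m\Big/\binom{mN}m.$$
Let $\mathcal R_s$ be the family of $m$-sets kept at $s$. Its mean size is $O(\ell)$, and w.h.p. the families $\mathcal R_s$ contain a partition.

W.h.p. every $\mathcal R_s$ has at most $\ell^{5/4}$ sets. W.h.p. these sets are also pairwise disjoint, except possibly for one pair with one common user, since any further overlap has probability $O(\ell^4/S^2)$ per channel. So w.h.p. each $\mathcal R_s$, sampled independently of $\mathcal F_s$, is contained in a relabelled copy of $\mathcal F_s$.

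For each $s$, make such a relabelling of $\mathcal F_s$ when it exists. Then apply one uniform permutation of $V$ to both families, independently for each $s$. Both laws are invariant, so neither changes. In the resulting coupling, w.h.p. $\mathcal R_s\subseteq\mathcal F_s$ for all $s$. The required partition therefore exists w.h.p., which proves Theorem 10 for $m\ge2$.

### C. The Remaining Channels When m = 1

A channel now has only $O(\ell)$ candidates, and some channels may have no stable singleton. We will lower the thresholds of a few users to $t'$. Take $V_0$ and $T_0$ of size $\gamma S/4$, and call $V_0\cup T_0$ the *reserve*.

Let $G$ be the bipartite graph of all pairs $(j,s)$ with $g_{jj}^s\ge\sigma t'$. Its edges are independent and have probability $e^{\sigma d}\lambda(1+t)/K=\Theta(\ell/S)$.

An edge $(j,s)$ is *strong* if $g_{jj}^s\ge\sigma t$. It is *clean* if no other user $t$-accepts $\{j\}$ on $s$. A user $k\ne j$ *kills* the edge if it $t'$-accepts $\{j\}$ on $s$. Such a user is adjacent to $s$ in $G$.

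At a fixed user, edges are clean independently, with probability $(1-\lambda/K)^{K-1}\to e^{-\lambda}$. At a fixed channel,
$$\mathbb E\exp\Big(\tfrac12\sum_ke_k^+\Big)\le e^{\lambda(1+t)}.$$
So $\sum_ke_k^+\le Ct$ except with probability $O(S^{-2})$, where $C$ does not depend on $d$. Given such direct gains, the edges at the channel are clean independently, with probability at least $e^{-C}$.

Call a vertex *poor* if it has fewer than $2\rho\ell$ strong clean edges to the reserve. For a small constant $\rho>0$ and every fixed $r$, Chernoff's bound gives
$$\Pr(r\text{ given vertices on the same side are all poor})=O(S^{-\rho r}).\tag{8}$$
For channels, use their independence. For users, count the channels of $T_0$ with a strong clean edge to at least one of them. This count is binomial with mean $\Omega(r\ell)$.

The bound (8) also holds conditionally on a bounded number of pairs being edges of $G$. Such conditioning affects boundedly many trials, and changes the exponential moment above by a bounded factor.

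For a large constant $d$, and then a small constant $\zeta>0$, the following five properties hold w.h.p.

**(a)** *Every vertex has degree $O(\ell)$ and at least $\ell$ clean edges to the reserve. No ball of radius 3 in $G$ contains two cycles.*

The degree bounds follow from Chernoff's bound. Two such cycles would give a subgraph of bounded size with more edges than vertices. The expected number of these is $\ell^{O(1)}/S$.

**(b)** *There are at most $S^{1-\rho/2}$ poor vertices, and $O(1)$ in each ball of radius 3.*

The first claim follows from (8) and Markov's inequality. For the second, let $r=\lceil2/\rho\rceil$. A ball with $2r$ poor vertices contains a tree on at most $3r+1$ vertices with $r$ poor vertices on one side. By (8), the expected number of such trees is $S^{1-\rho r}\ell^{O(1)}=o(1)$.

**(c)** *Each user kills $o(\ell)$ clean edges at each channel.*

W.h.p. all direct gains are at most $3\ell$. User $k$ then kills a clean edge $(j,s)$ only if $g_{kj}^s$ lies between $g_{kk}^s/t-\sigma$ and $g_{kk}^s/t'-\sigma$, an interval of length $O(1/\ell)$. The number of such edges is dominated by a binomial variable of bounded mean. It exceeds $4\ell/\ln\ell$ with probability $o(S^{-2})$.

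**(d)** *For $1\le x\le\zeta S$, any $x$ users and $x$ channels span fewer than $\rho\ell x$ edges of $G$.*

The union bound is $\sum_x(2S)^{2x}(C'\zeta)^{\rho\ell x}=o(1)$, where $C'$ does not depend on $\zeta$.

**(e)** *Any $\zeta S/2$ users and $\zeta S/2$ channels span a strong clean edge.*

Each channel independently has no such edge to the given users with probability $o(1)$. There are at most $2^{K+S}$ choices of the two sets.

We first match the poor vertices. For each poor $v\in V\cup T$, choose a partner $u(v)$ in the reserve along a clean edge, subject to two conditions:

1. No poor vertex is within distance 2 of $u(v)$ in $G-v$.
2. If $v$ is a channel, no poor user kills the chosen edge.

By (a), a poor vertex is within distance 2 in $G-v$ of at most two neighbours of $v$. By (b), condition 1 therefore excludes $O(1)$ choices. By (b) and (c), condition 2 excludes $o(\ell)$ choices. So partners exist, and condition 1 makes the chosen edges disjoint.

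Let $Z$ be the set of users on these edges. Give them threshold $t'$, and give all other users threshold $t$.

No user of $Z$ kills a chosen edge $(j,s)$. If $s$ is poor, condition 2 excludes poor users, and condition 1 shows that the partner of another poor channel is not adjacent to $s$. If $j$ is poor, condition 1 shows that no other user of $Z$ is adjacent to $s=u(j)$.

Remove the matched vertices from $V\cup T$. Let $G^*$ consist of the strong clean edges between the remaining vertices that no user of $Z$ kills. By (b), each ball of radius 2 contains $O(1)$ of the vertices just removed. By (c), a remaining channel thus loses $o(\ell)$ of its strong clean edges to the reserve. A remaining user loses $O(1)$, since by (a) two users have at most two common neighbours. So $G^*$ has minimum degree at least $\rho\ell$.

The two sides of $G^*$ have the same size $n$. If there is no perfect matching, Hall's theorem gives sets $A$ and $B$ on opposite sides, with $|A|+|B|=n+1$ and no edge of $G^*$ between them. Say $|A|\le|B|$.

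If $|A|\le\zeta S$, then at least $\rho\ell|A|$ edges join $A$ to fewer than $|A|$ vertices, contrary to (d). Otherwise both sets have more than $\zeta S$ vertices. Discarding the $o(S)$ channels adjacent to $Z$ then contradicts (e).

So $G^*$ has a perfect matching. Combine it with the chosen edges and the sets of Lemma 11. Every user reaches its threshold on its own channel and on no other, so the profile is an NE. This proves Theorem 10. ∎

## VII. Conclusions

Under i.i.d. Rayleigh fading at fixed SNR, the probability that the CS game has a pure NE is not monotone in the number of users. Equilibria disappear at the scale $S^{2/3}\ln S$. For $K=\lfloor\beta S\rfloor$ with $\beta$ fixed,
$$\lim_{S\to\infty}\Pi(K,S)=\begin{cases}0,&0<\beta<1/e,\\ 1,&\beta>1/e.\end{cases}$$

The critical load does not depend on the SNR. Below it, some cycles of three users cannot be reached by anyone else. Above it, the users can displace one another enough to break every such cycle. The equilibrium comparison of [1] can thus be posed at every fixed load above $1/e$, while at positive loads below $1/e$ there is typically no pure CS equilibrium to compare.

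The results are asymptotic and concern exact pure equilibria. They do not cover the critical load $\beta=1/e$, unbounded loads, or an SNR that grows with $S$. They also leave open whether decentralized dynamics find the equilibria that exist above the threshold.
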